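\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\IE}{\mathbb{E}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\mcA}{\mathcal{A}}
\newcommand{\mcD}{\mathcal{D}}
\newcommand{\mcF}{\mathcal{F}}
\newcommand{\mcT}{\mathcal{T}}
\newcommand{\veps}{\varepsilon}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rvol}{rvol}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{\bf Monotone couplings of random subspaces \\ and the stability of phase transitions}
\author{Claude}
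\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study when two random linear subspaces of $\IR^n$ can be coupled so that one contains the other. For distributions with positive $C^1$ densities we give a local condition that is necessary and sufficient for such a coupling to exist after every tilt by a linear function of the orthogonal projection. In particular, if the gradient of the log-density of a random $m$-dimensional subspace has spectral norm at most $2r$, then the subspace can be enclosed, with probability one, between uniformly random subspaces of dimensions $m-r$ and $m+r$. The constant~$2$ is optimal. The average analysis of any monotone property of the row space, convex or not, thus carries over from standard Gaussian matrices to perturbed models, at the price of a shift in~$m$. For correlated or noncentered Gaussian matrices, and for log-concave matrices with nearly constant Hessian, the shift is $O(n)$ times the relative size of the perturbation. We also show that in the uniform model every monotone property has a phase transition of width $O(\sqrt n)$, and of width $O(\sqrt{n/\ln n})$ if it is invariant under signed permutations of the coordinates. Both orders are attained.
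\end{abstract}

\section{Introduction}

Much of what is known about random convex programs comes from one symmetry. The row space of a standard Gaussian matrix $A\in\IR^{m\times n}$ is uniformly distributed on the Grassmann manifold $\Gr_{n,m}$ of $m$-dimensional subspaces of~$\IR^n$, so integral geometry can describe its position relative to a convex cone~$C$. In this way Amelunxen and B\"urgisser~\cite{AB15} bounded the probability that the feasibility problem
\[ \exists y\in\IR^m\setminus0 \;\text{ s.t. }\; A^Ty\in C \]
is ill-conditioned. Amelunxen, Lotz, McCoy, and Tropp~\cite{ALMT} then showed that the answer to this problem switches from ``no'' to ``yes'' within $O(\sqrt n)$ values of~$m$.

Both results need the invariance of the distribution and the convexity of the cone. Invariance fails as soon as the entries of $A$ are correlated, noncentered, or non-Gaussian. Convexity fails for questions as basic as whether \emph{all} sparse vectors can be recovered from the measurements~$A$. Without convexity the available tools tend to be one-sided. Gordon's theorem~\cite{Gordon} gives a sufficient condition for a random subspace to miss an arbitrary set, and the universality laws of Oymak and Tropp~\cite{OT} give the converse only for convex sets.

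In this paper we drop convexity altogether, and we replace invariance by a bound on the gradient of the log-density. The only structure that we keep is the ordering of subspaces by inclusion.

\subsection{Monotone properties and nested couplings}

We write $W_m$ for a uniformly random element of $\Gr_{n,m}$, with the conventions $W_m=0$ for $m\le0$ and $W_m=\IR^n$ for $m\geq n$. The orthogonal projection onto $W$ is denoted by~$\Pi_W$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$ are the spectral, the Frobenius, and the nuclear norm.

\begin{definition}
A set $\mcA$ of subspaces of $\IR^n$ is a \emph{monotone property} if $W\in\mcA$ and $W\subseteq V$ imply $V\in\mcA$. We assume that each $\mcA\cap\Gr_{n,m}$ is universally measurable, and we put $p_m:=\Prob[W_m\in\mcA]$.
\end{definition}

The following properties of $W=\im A^T$ are monotone:
\begin{itemize}
\item $W$ meets a given Borel cone nontrivially. The cone need not be convex.
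\item A given vector $x_0$ is the unique minimizer of a given Borel function on $\{x\mid Ax=Ax_0\}$.
\item Every $s$-sparse vector $x_0$ is the unique minimizer of $\sum_i|x_i|^q$ on $\{x\mid Ax=Ax_0\}$, for fixed $q\in(0,1]$.
\item A given norm is within a given factor of a Euclidean norm on $\ker A$.
\end{itemize}

\begin{definition}
Let $\mu$ and $\nu$ be probability measures on $\Gr_{n,m}$ and $\Gr_{n,k}$, where $m<k$. We write $\mu\preceq\nu$ if there is a random pair $(W,V)$ with $W\sim\mu$, $V\sim\nu$, and $W\subseteq V$ almost surely.
\end{definition}

If $\mu\preceq\nu$, then $\mu(\mcA)\le\nu(\mcA)$ for all monotone properties at once.

Our starting point is a feature of the tube formula in~\cite{AB15}. To first order in~$\alpha$, it bounds the probability that $W_m$ lies within distance $\alpha$ of touching $C$ by a multiple of $\alpha\sqrt{m(n-m)}\,V_{n-m}(C)$, where $V_j(C)$ is the $j$th intrinsic volume. By the Crofton formula, $2V_{n-m}(C)=p_{m+1}-p_{m-1}$ for the property of meeting~$C$. So moving the subspace by $1/n$ in the spectral norm has no more effect than changing its dimension by a constant. We will see that, for perturbations of the \emph{distribution}, such an exchange rate holds for every monotone property.

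\subsection{Main results I: a criterion for domination}

The gradient $\nabla u(W)$ of a function $u\in C^1(\Gr_{n,m})$ is a linear map $W\to W^\bot$, which we regard as an $n\times n$ matrix (cf.~Section~\ref{se:grad}). We put
\[ \lambda(u):=\max_{W}\|\nabla u(W)\| . \]
Densities are always taken with respect to the uniform distribution. For a symmetric matrix~$M$, we denote by $\mu_M$ the probability measure proportional to $e^{\tr(M\Pi_W)}\,d\mu(W)$.

The following theorem is the basis of our comparisons.

\begin{thm}\label{thm:criterion}
Let $1\le m<k<n$. Let $\mu$ and $\nu$ be probability measures on $\Gr_{n,m}$ and $\Gr_{n,k}$ with densities $e^u$ and $e^v$, where $u$ and $v$ are of class~$C^1$. The following are equivalent.
\begin{enumerate}
\item For all $W\in\Gr_{n,m}$ and $V\in\Gr_{n,k}$ with $W\subseteq V$ we have
\begin{equation}\label{eq:crit}
 \big\|\Pi_{V^\bot}\big(\nabla u(W)-\nabla v(V)\big)\Pi_W\big\| \;\le\; 2(k-m) .
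\end{equation}
\item For every symmetric matrix $M\in\IR^{n\times n}$ we have $\mu_M\preceq\nu_M$.
\end{enumerate}
In particular, $\lambda(u)+\lambda(v)\le2(k-m)$ implies $\mu\preceq\nu$.
\end{thm}

Taking one of the two measures uniform, we obtain a sandwich.

\begin{corollary}\label{cor:sandwich}
Let $W\in\Gr_{n,m}$ be random with density $e^u$, $u\in C^1$, and let $r\geq1$ be an integer with $\lambda(u)\le2r$. Then there is a coupling in which, almost surely,
\begin{equation}\label{eq:sandwich}
 W_{m-r}\subseteq W\subseteq W_{m+r} .
\end{equation}
Hence $p_{m-r}\le\Prob[W\in\mcA]\le p_{m+r}$ for every monotone property~$\mcA$.
\end{corollary}

There is no error term in these inequalities, and the constant $2$ cannot be increased (Remark~\ref{re:sharp}). Since the hypothesis concerns the spectral norm, it allows $u$ to vary by an amount of order $r\min\{m,n-m\}$. The distribution of $W$ may thus be almost singular to the uniform one.

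Condition~\eqref{eq:crit} involves only the difference of the two gradients. It therefore also applies to distributions that are nowhere near uniform. The \emph{Bingham distribution} $B_m(M)$ on $\Gr_{n,m}$ has density proportional to $e^{\tr(M\Pi_W)}$, cf.~\cite{Chikuse}. For $M=\beta\,\Pi_{\bar W}$ with large $\beta$ it describes a slight random perturbation of a fixed subspace $\bar W\in\Gr_{n,m}$.

\begin{corollary}\label{cor:bingham}
Let $1\le m<k<n$ and let $M,M'$ be symmetric. If the largest and the smallest eigenvalue of $M-M'$ differ by at most $2(k-m)$, then $B_m(M)\preceq B_k(M')$.
\end{corollary}

\begin{remark}
Theorem~\ref{thm:criterion} plays for subspaces the role that Holley's criterion~\cite{Holley} plays for subsets, and~\eqref{eq:sandwich} is modeled on the sandwiches of Kim and Vu~\cite{KV} for random graphs. For determinantal measures, domination theorems are due to Lyons~\cite{Lyons} in the case of subsets and to Kassel and L\'evy~\cite{KL} in the case of subspaces. The measures considered here need no algebraic structure.
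\end{remark}

\subsection{Main results II: non-invariant random matrices}

For an invertible matrix $T\in\IR^{n\times n}$ with condition number $\kappa=\|T\|\,\|T^{-1}\|$ we put
\[ r_T:=\tfrac n4\,(\kappa-\kappa^{-1}) . \]

\begin{thm}\label{thm:matrices}
Let $1\le m<n$, let $Y\in\IR^{m\times n}$ be random, and put $A:=YT^T$ and $W:=\im A^T$. Let $r\geq1$ be an integer.
\begin{enumerate}
\item Suppose that the Lebesgue density of $Y$ is proportional to $\exp(H(Y)-\frac12\|Y\|_F^2)$, where $|H(Y)-H(Y')|\le L\|Y-Y'\|_*$ for all $Y,Y'$. If
\[ r\;\geq\; r_T+\tfrac12L(\sqrt n+L) , \]
then there is a coupling in which~\eqref{eq:sandwich} holds almost surely.
\item Suppose that $\IE[Y]=0$ and that $Y$ has Lebesgue density $e^{-\Phi}$, where $\Phi\in C^2$ and all eigenvalues of the Hessian of $\Phi$ lie in $[1-\veps,1+\veps]$ everywhere, with $0<\veps\le\frac1{18}$. If
\[ r\;\geq\; r_T+18\,\veps n , \]
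then there is a coupling in which~\eqref{eq:sandwich} holds with probability at least $1-3e^{-n}$.
\end{enumerate}
\end{thm}

The first part with $H=0$ covers Gaussian rows with covariance $TT^T$. It also covers $Y=\bar A+G$ with $G$ standard Gaussian, for which $L=\|\bar A\|$. In the second part the entries of $Y$ may be dependent. The theorem is informative when $r$ is small compared with $m$ and $n-m$. It then says that the location of every monotone phase transition is stable under the perturbation.

For convex cones, the effect of a linear map on the location of the transition was bounded by Amelunxen, Lotz, and Walvin~\cite{ALW}, and entries far from Gaussian are treated in~\cite{OT}. For general monotone properties, some closeness to the Gaussian distribution is necessary. For instance, the row space of a sign matrix contains a vector in $\{\pm1\}^n$, and $W_{n-1}$ almost surely does not.

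\begin{remark}\label{re:sharp}
Let $n$ be even, $m=n/2$, $T=\diag(\kappa,1,\ldots,1)$ with $\kappa>1$, and $W=TW_m$. The map $T$ multiplies the cotangent of the angle between $e_1$ and a subspace by~$\kappa$. As $\|\Pi_{W_k}e_1\|^2$ concentrates at $k/n$, we see that $\|\Pi_We_1\|^2$ concentrates at $\kappa^2/(1+\kappa^2)$ for $n\to\infty$. A coupling with $W\subseteq W_{m+r}$ therefore requires $r\geq(1-o(1))\frac n2\tanh(\ln\kappa)$. Theorem~\ref{thm:matrices} provides one for $r\geq r_T=\frac n2\sinh(\ln\kappa)$, and the log-density of $W$ satisfies $\lambda(u)\le2r_T$ by Lemma~\ref{le:linear}. Letting $\kappa\to1$ shows that the constant in Corollary~\ref{cor:sandwich} and the factor $\frac14$ in $r_T$ are optimal.
\end{remark}

Let us state what this gives for convex feasibility, in the notation of~\cite{AB15}. Fix a regular cone~$C$, that is, a closed convex cone that has interior points and contains no line. Let $\mcD_m\subseteq\Gr_{n,m}$ be the set of subspaces meeting $C$ nontrivially and let $\Sigma_m$ be its boundary. The tube $\mcT(\Sigma_m,\alpha)$ consists of the subspaces with Grassmann condition number at least $1/\sin\alpha$. Its part in $\mcD_m$ is $\mcT^{\rm D}(\Sigma_m,\alpha)$, and its part in the closure of the complement is $\mcT^{\rm P}(\Sigma_m,\alpha)$. We write $\rvol$ for the uniform measure and put $V_j(C):=0$ for $j>n$.

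\begin{corollary}\label{cor:convex}
Suppose that $W\in\Gr_{n,m}$ satisfies~\eqref{eq:sandwich} almost surely, where $r<m<n-r$. Then, for $0<\alpha<\frac\pi2$,
\begin{gather*}
 2\sum_{i\geq0}V_{n-m+r+1+2i}(C)\;\le\;\Prob[W\in\mcD_m]\;\le\;2\sum_{i\geq0}V_{n-m-r+1+2i}(C) , \\
 \Prob[W\in\mcT(\Sigma_m,\alpha)]\;\le\;2\sum_{i=0}^{r-1}V_{n-m-r+1+2i}(C)
 +\rvol\mcT^{\rm P}(\Sigma_{m+r},\alpha)+\rvol\mcT^{\rm D}(\Sigma_{m-r},\alpha) .
\end{gather*}
\end{corollary}

The last two terms are the quantities that the tube formula of~\cite{AB15} estimates.

\subsection{Basic outline for proof of the criterion}

We look for a distribution on pairs $W\subseteq V$ whose density has the form $e^{a(W)+b(V)}$. Prescribing its two marginals leads to a Schr\"odinger system for $a$ and~$b$, that is, to a fixed point problem for the iteration of Fortet~\cite{Fortet}. Such a system need not be solvable, because the pairs $W\subseteq V$ form a null set in $\Gr_{n,m}\times\Gr_{n,k}$.

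What makes it solvable is a smoothing effect in the spectral norm. Suppose that $\lambda(a)$ is large, and average $e^a$ over the $m$-dimensional subspaces of~$V$. The logarithm of the average then has a gradient of spectral norm at most $\lambda(a)-(k-m)+o(1)$. Averaging back over the superspaces of $W$ gains $k-m$ once more. Together the two gains pay for the left-hand side of~\eqref{eq:crit}, and Schauder's theorem applies.

The idea of finding a convex set of potentials that is preserved by this iteration goes back to Fortet. It also underlies the proof of Caffarelli's contraction theorem by Fathi, Gozlan, and Prod'homme~\cite{FGP}.

\subsection{Main results III: the width of the transition}

The sandwich compares $\Prob[W\in\mcA]$ with $p_{m\pm r}$, so it remains to understand how fast $p_m$ grows. For $0<\veps<\frac12$ we call
\[ I_\veps:=\{1\le m<n\mid\veps\le p_m\le1-\veps\} \]
the \emph{window} of~$\mcA$. We say that $\mcA$ is \emph{symmetric} if it is invariant under all sign changes of the coordinates and under a transitive group of permutations of the coordinates.

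\begin{thm}\label{thm:window}
For each $\veps\in(0,\frac12)$ there is a constant $C_\veps$ with the following property. Let $\mcA$ be a monotone property, let $m\in I_\veps$, and put $\omega:=\min\{m,n-m\}$. Then $\#I_\veps\le C_\veps\sqrt\omega$. If $\mcA$ is symmetric, then
\[ \#I_\veps\;\le\;C_\veps\sqrt{\frac{\omega}{\ln(2\omega)}} . \]
\end{thm}

For $\veps=\frac1{10}$ and $m\sim n/2$, both bounds are attained up to constant factors (Appendix~\ref{se:examples}). The second bound applies, for example, to the recovery of all $s$-sparse vectors by $\ell_q$-minimization.

For the property of meeting a convex cone, the first bound is contained in~\cite{ALMT}. Among the results without convexity, the closest that we know are the sampling theorem of Klartag and Regev~\cite{KR} and the recent sharp inequality of Ibiapina et al.~\cite{IGPBF} for a set of lines and the hyperplanes that meet it. The second bound is an analog of the theorem of Friedgut and Kalai~\cite{FK}, which rests on~\cite{KKL}. Our proof adapts the scheme of those papers, in which low degrees are controlled by a moment inequality and high degrees by noise. As in~\cite{KR}, we expose one direction at a time and find that the terms of degree two dominate. The place of the vector of influences is taken by a matrix, and the relevant norm is again the spectral one.

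\subsection{Outline of paper}

Section~\ref{se:prelim} contains the facts on Grassmann manifolds that we need. In Section~\ref{se:crit} we prove Theorem~\ref{thm:criterion} and its corollaries, and in Section~\ref{se:mat} we derive Theorem~\ref{thm:matrices}. Section~\ref{se:window} proves Theorem~\ref{thm:window} and can be read independently. It uses an estimate for matrix-valued Gaussian polynomials, whose proof we postpone to Appendix~\ref{se:chaos}.

\section{Differential geometric preliminaries}\label{se:prelim}

\subsection{Gradients}\label{se:grad}

We identify the tangent space of $\Gr_{n,m}$ at $W$ with the space of matrices $\xi=\Pi_{W^\bot}\xi\,\Pi_W$, endowed with the Frobenius inner product. This is the invariant metric used in~\cite{AB15}. For a skew-symmetric matrix~$\Omega$, the curve $e^{t\Omega}W$ has velocity $\Pi_{W^\bot}\Omega\,\Pi_W$ at $t=0$. Hence, for $a\in C^1(\Gr_{n,m})$,
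\begin{equation}\label{eq:deriv}
 \tfrac{d}{dt}\big|_{t=0}\,a(e^{t\Omega}W)=\tr\big(\nabla a(W)^T\Omega\big) .
\end{equation}
For orthonormal vectors $x,z$, the matrix $\Omega_{x,z}:=zx^T-xz^T$ generates the rotation of $x$ towards~$z$. If $z\in W^\bot$ or $x\in W$, then the derivative~\eqref{eq:deriv} for $\Omega=\Omega_{x,z}$ equals $z^T\nabla a(W)x$. We also note that $\|\nabla a(W)\|$ is the maximum of $z^T\nabla a(W)x$ over the unit vectors $x\in W$, $z\in W^\bot$.

The map $W\mapsto W^\bot$ is an isometry. By~\eqref{eq:deriv}, the function $a^\bot(E):=a(E^\bot)$ has the gradient $\nabla a^\bot(W^\bot)=-\nabla a(W)^T$.

\subsection{Flags and couplings}

Fix $1\le m<k<n$ and put $r:=k-m$. The pairs $W\subseteq V$ in $\Gr_{n,m}\times\Gr_{n,k}$ form a compact homogeneous space of $O(n)$, the \emph{flag manifold}. Under its invariant probability measure, $W$ and $V$ are uniformly distributed. Given $V$, the space $W$ is uniform among the subspaces of~$V$, and given $W$, the space $V$ is uniform among the superspaces of~$W$. For continuous $a\colon\Gr_{n,m}\to\IR$ and $b\colon\Gr_{n,k}\to\IR$ we define
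\[ a^\uparrow(V):=\ln\int_{W\subseteq V}e^{a(W)}\,dW ,\qquad
   b^\downarrow(W):=\ln\int_{V\supseteq W}e^{b(V)}\,dV , \]
where the integrals refer to these conditional distributions. Both operations preserve the class $C^1$ and are nonexpansive in the supremum norm.

As the flag manifold is compact, the relation $\preceq$ is preserved under weak limits. Two couplings with a common marginal can be realized on one probability space, by making them conditionally independent given that marginal.

\subsection{Integration by parts}

\begin{lemma}\label{le:ibp}
Let $a\in C^1(\Gr_{n,m})$ and $b\in C^1(\Gr_{n,k})$.
\begin{enumerate}
\item Fix $V\in\Gr_{n,k}$ and a unit vector $x\in V$. Let $W\subseteq V$ be random with density proportional to $e^a$, and put $y:=\Pi_{W^\bot}x$. Then
\[ \IE\big[y^T\nabla a(W)x\big]=r-k\,\IE\|y\|^2 . \]
\item Fix $W\in\Gr_{n,m}$ and a unit vector $z\in W^\bot$. Let $V\supseteq W$ be random with density proportional to $e^b$, and put $y:=\Pi_Vz$. Then
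\[ \IE\big[z^T\nabla b(V)y\big]=(n-m)\,\IE\|y\|^2-r . \]
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Consider the function $s(W):=\|\Pi_Wx\|^2=1-\|y\|^2$ on the Grassmann manifold of~$V$. Its gradient is $2y(\Pi_Wx)^T$. Choose an orthonormal basis $e_1,\ldots,e_k$ of $V$ whose first $m$ vectors span~$W$, and let $x_i$ be the coordinates of~$x$. The rotations of $e_i$ towards $e_j$, for $i\le m<j$, give geodesics through $W$ in orthonormal directions. Along them $s$ has the second derivative $2(x_j^2-x_i^2)$. So the Laplacian is
\[ \Delta s=2m(1-s)-2(k-m)s=2\big(k\|y\|^2-r\big) . \]
The claim follows from $\int(\Delta s+\langle\nabla a,\nabla s\rangle)e^a=0$, since $\langle\nabla a,\nabla s\rangle=2y^T\nabla a(W)x$.

(2) Apply (1) to the function $b^\bot$, the random subspace $V^\bot$ of $W^\bot$, and the vector~$z$.
\end{proof}

\section{Deriving the criterion}\label{se:crit}

In this section $u,v$ are as in Theorem~\ref{thm:criterion}, $r=k-m$, and $\eta$ denotes the maximum of the left-hand side of~\eqref{eq:crit} over all flags.

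\subsection{Two gradient estimates}

\begin{proposition}\label{pro:up}
For $a\in C^1(\Gr_{n,m})$ we have $\lambda(a^\uparrow)\le\sqrt{\lambda(a)^2+k^2}-r$.
\end{proposition}

\begin{proof}
Fix $V$ and unit vectors $x\in V$, $z\in V^\bot$. Let $W$ and $y$ be as in Lemma~\ref{le:ibp}(1), and put $t:=\|y\|^2$. For any rotation $R$ we have $a^\uparrow(RV)=\ln\int_{W\subseteq V}e^{a(RW)}dW$. Differentiating this in the direction $\Omega_{x,z}$ and using the lemma, we get
\[ z^T\nabla a^\uparrow(V)x=\IE\big[z^T\nabla a(W)x\big]
   =\IE\big[(z+y)^T\,\nabla a(W)\,\Pi_Wx+kt\big]-r . \]
Since $y\in V$ is orthogonal to~$z$, we have $\|z+y\|^2=1+t$, while $\|\Pi_Wx\|^2=1-t$. The expression in the last expectation is thus at most
\[ \lambda(a)\sqrt{1-t^2}+kt\;\le\;\sqrt{\lambda(a)^2+k^2} . \qedhere \]
\end{proof}

On the way back we must keep track of the cancellation between $u$ and~$v$.

\begin{proposition}\label{pro:down}
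Let $h\in C^1(\Gr_{n,k})$ and $R>0$ with $\lambda(h)\le R$. Put $c:=\lambda(u)+\lambda(v)+n$. Then
\[ \lambda\big(u-(v-h)^\downarrow\big)\;\le\;R+\eta-r+c\,(2c/R)^{1/3} . \]
\end{proposition}

\begin{proof}
Fix $W$ and unit vectors $x\in W$, $z\in W^\bot$. Put $b:=v-h$, let $V$ and $y$ be as in Lemma~\ref{le:ibp}(2), and put $z':=z-y\in V^\bot$ and $t:=\|y\|^2$. Note that $z^T\nabla b(V)=z'^T\nabla b(V)$. Differentiating as before gives $z^T\nabla b^\downarrow(W)x=\IE[z'^T\nabla b(V)x]$. By the lemma,
\[ z^T\nabla(u-b^\downarrow)(W)x
   =\IE\big[z^T\nabla u(W)x-z'^T\nabla b(V)(x+y)+(n-m)t\big]-r . \]
The first two terms in the expectation add up to
\[ z'^T\nabla h(V)(x+y)+z'^T\big(\nabla u(W)-\nabla v(V)\big)x+y^T\nabla u(W)x-z'^T\nabla v(V)y . \]
Here $\|z'\|^2=1-t$, and $\|x+y\|^2=1+t$ because $y\in W^\bot$. The whole expression in the expectation is therefore at most
\[ R\sqrt{1-t^2}+\eta+(\lambda(u)+\lambda(v))\sqrt t+nt\;\le\;R+\eta-\tfrac R2t^2+c\sqrt t . \]
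Finally, $c\sqrt t-\frac R2t^2$ is negative unless $\sqrt t\le(2c/R)^{1/3}$.
\end{proof}

\subsection{Construction of the coupling}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}, (1)$\Rightarrow$(2)]
For unit vectors $x\in W$ and $z\in V^\bot$, the tilt by $M$ adds $2z^TMx$ to both $z^T\nabla u(W)x$ and $z^T\nabla v(V)x$. So it does not affect~\eqref{eq:crit}, and it suffices to prove $\mu\preceq\nu$. We may also assume $\eta<2r$. Indeed, we can replace $u,v$ by $\theta u,\theta v$ with $\theta<1$, renormalize, and let $\theta\to1$.

Consider the map
\[ \Psi(a):=u-(v-a^\uparrow)^\downarrow \]
on the space of continuous functions on $\Gr_{n,m}$. It is continuous and preserves the class~$C^1$. Let $R\geq n$ and $\lambda(a)\le R$. Proposition~\ref{pro:up} gives $\lambda(a^\uparrow)\le R':=R-r+n^2/(2R)$, and Proposition~\ref{pro:down} then gives
\[ \lambda(\Psi(a))\;\le\;R-(2r-\eta)+\frac{n^2}{2R}+c\,(2c/R')^{1/3} . \]
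We fix $R$ so large that the right-hand side is at most~$R$.

Let $\mathcal K$ be the closure, in the supremum norm, of the set of $C^1$ functions $a$ with $\lambda(a)\le R$ and $\int a=0$. This set is convex, and it is compact by the Arzel\`a--Ascoli theorem. The continuous map $a\mapsto\Psi(a)-\int\Psi(a)$ sends $\mathcal K$ into itself. By Schauder's fixed point theorem, there are $a\in\mathcal K$ and $\gamma\in\IR$ with $\Psi(a)=a+\gamma$.

Put $b:=v-a^\uparrow$, and let $\pi$ be the measure with density $e^{a(W)+b(V)}$ on the flag manifold. Its second marginal has density $e^{b+a^\uparrow}=e^v$, so $\pi$ is a probability measure. Its first marginal has density $e^{a+b^\downarrow}=e^{a+u-\Psi(a)}=e^{u-\gamma}$. This forces $\gamma=0$, and $\pi$ is the desired coupling.
\end{proof}

\subsection{Necessity of the condition}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}, (2)$\Rightarrow$(1)]
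Fix a flag $\bar W\subseteq\bar V$ and unit vectors $x\in\bar W$, $z\in\bar V^\bot$. Let $E:=\bar V\cap\bar W^\bot$, so that $\dim E=r$. We take
\[ M:=\beta\,(\Pi_{\bar W}-\Pi_{\bar V^\bot}) \]
and let $\beta\to\infty$. Let $W\subseteq V$ be a coupling of $\mu_M$ and $\nu_M$, and put $P:=\Pi_W$ and $Q:=\Pi_{V^\bot}$.

The function $\tr(MP)$ attains its maximum on $\Gr_{n,m}$ only at~$\bar W$. If $W$ is the graph of $\xi\colon\bar W\to\bar W^\bot$, then
\[ \tr(MP)=\beta\,\big(m-\|\Pi_E\xi\|_F^2-2\|\Pi_{\bar V^\bot}\xi\|_F^2+O(\|\xi\|^3)\big) . \]
By Laplace's method, $\sqrt\beta\,\|P-\Pi_{\bar W}\|$ has bounded moments of all orders, and
\[ \beta\,\IE\|\Pi_EPx\|^2\to r/2 . \]
Since $\tr(M\Pi_V)=\tr M-\tr(MQ)$, the same statements hold for $Q$, $\bar V^\bot$, $z$ in place of $P$, $\bar W$, $x$.

As $W\subseteq V$, we have $\langle Qz,Px\rangle=0$. We split this inner product along $\IR^n=\bar W\oplus E\oplus\bar V^\bot$. We have $\Pi_{\bar W}Px=x-\Pi_{\bar W}(P-\Pi_{\bar W})^2x$ and $\|\Pi_{\bar W}Qz\|\le\|Q-\Pi_{\bar V^\bot}\|$. So by H\"older's inequality the first part has expectation $\IE[x^TQz]+O(\beta^{-3/2})$. Likewise, the third part has expectation $\IE[z^TPx]+O(\beta^{-3/2})$. Applying the Cauchy--Schwarz inequality to the second part, we obtain
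\begin{equation}\label{eq:nec}
 \IE[z^TPx]+\IE[z^TQx]\;\le\;\frac{r}{2\beta}+o(\beta^{-1}) .
\end{equation}

Let $\Omega:=\Omega_{x,z}$. The derivative of $\tr(M\Pi_W)$ along $e^{t\Omega}$ is $\tr((M\Omega-\Omega M)\Pi_W)=-4\beta\,z^T\Pi_Wx$. The uniform measures are invariant under $e^{t\Omega}$, so the derivatives of the two tilted densities integrate to zero. This means that
\[ \IE\tr\big(\nabla u(W)^T\Omega\big)=4\beta\,\IE[z^TPx] ,\qquad
   \IE\tr\big(\nabla v(V)^T\Omega\big)=-4\beta\,\IE[z^TQx] . \]
We subtract, use~\eqref{eq:nec}, and let $\beta\to\infty$. The result is $z^T(\nabla u(\bar W)-\nabla v(\bar V))x\le2r$. As $x$ and $z$ were arbitrary, this is~\eqref{eq:crit}.
\end{proof}

\subsection{Proof of the corollaries}

For Corollary~\ref{cor:sandwich}, we apply Theorem~\ref{thm:criterion} to the pairs $(W_{m-r},W)$ and $(W,W_{m+r})$ and combine the two couplings. An inclusion is trivial if $m-r\le0$ or $m+r\geq n$, respectively.

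For Corollary~\ref{cor:bingham}, we have $z^T(\nabla u(W)-\nabla v(V))x=2z^T(M-M')x$ with orthonormal $x,z$. This is at most the difference between the extreme eigenvalues of $M-M'$.

\begin{proof}[Proof of Corollary~\ref{cor:convex}]
Meeting $C$ is a monotone property, and the Crofton formula states that $\rvol\mcD_k=2\sum_{i\geq0}V_{n-k+1+2i}(C)$, cf.~\cite{ALMT}. This gives the first claim.

Let $\breve C$ be the polar cone. By~\cite{AB12}, the distance from $W$ to $\Sigma_m$ is the angle between $W$ and $C$ if $W\notin\mcD_m$, and it is the angle between $W^\bot$ and $\breve C$ otherwise. Consider the monotone properties
\[ \mcA_1:=\{W\mid\angle(W,C)\le\alpha\} ,\qquad \mcA_2:=\{W\mid\angle(W^\bot,\breve C)>\alpha\} . \]
In dimension $k$ they are $\mcD_k\cup\mcT^{\rm P}(\Sigma_k,\alpha)$ and $\mcD_k\setminus\mcT^{\rm D}(\Sigma_k,\alpha)$, respectively. Hence
\[ \Prob[W\in\mcT(\Sigma_m,\alpha)]=\Prob[W\in\mcA_1]-\Prob[W\in\mcA_2]
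   \le\Prob[W_{m+r}\in\mcA_1]-\Prob[W_{m-r}\in\mcA_2] , \]
and the second claim follows from the Crofton formula.
\end{proof}

\section{Estimates for random matrices}\label{se:mat}

Let $Y\in\IR^{m\times n}$ have the Lebesgue density~$f$. By the linear Blaschke--Petkantschin formula~\cite[Thm.~7.2.1]{SW}, the density of its row space at $W$ is proportional to
\begin{equation}\label{eq:BP}
 \int_{\IR^{m\times m}}f(BQ)\,|\det B|^{n-m}\,dB ,
\end{equation}
where the rows of $Q\in\IR^{m\times n}$ form any orthonormal basis of~$W$. To compute $z^T\nabla u(W)x$ for the log-density~$u$, we take $x$ as the first row of $Q$ and rotate it towards~$z$.

\subsection{Two bounds on log-densities}

\begin{lemma}\label{le:linear}
For $1\le k<n$, the log-densities of $TW_k$ and $T^{-1}W_k$ are smooth and satisfy $\lambda\le2r_T$.
\end{lemma}

\begin{proof}
As $r_{T^{-1}}=r_T$, it suffices to consider $T^{-1}W_k$. This is the span of $k$ independent Gaussian vectors with covariance $S^{-1}$, where $S:=T^TT$. By~\eqref{eq:BP} its density is proportional to $\det(QSQ^T)^{-n/2}$.

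Let $W'$ be the span of the last $k-1$ rows of~$Q$. As a function of the first row $q$, which varies in the plane of $x$ and $z$, the determinant is proportional to $\min_{w\in W'}\|T(q+w)\|^2$. This quadratic form lies between $\|T^{-1}\|^{-2}\|q\|^2$ and $\|T\|^2\|q\|^2$. On the unit circle it is thus of the form $\alpha_1\cos^2t+\alpha_2\sin^2t$ with $1\le\alpha_2/\alpha_1\le\kappa^2$. Its logarithmic derivative is bounded in absolute value by $(\alpha_2-\alpha_1)/\sqrt{\alpha_1\alpha_2}\le\kappa-\kappa^{-1}$.
\end{proof}

\begin{lemma}\label{le:tilt}
Let $Y$ be as in Theorem~\ref{thm:matrices}(1), with $H$ of class~$C^1$. Then the log-density $u$ of $\im Y^T$ is of class $C^1$, and $\lambda(u)\le L(\sqrt n+L)$.
\end{lemma}

\begin{proof}
The spectral norm is dual to the nuclear norm, so $\|\nabla H\|\le L$ everywhere. We may therefore differentiate~\eqref{eq:BP} under the integral sign. Let $B$ be random with density proportional to $\exp(H(BQ)-\frac12\|B\|_F^2)\,|\det B|^{n-m}$, and let $b$ be its first column. Then
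\[ z^T\nabla u(W)x=\IE\big[b^T\nabla H(BQ)z\big]\le L\,\IE\|b\| . \]
Now substitute $b\mapsto sb$ in the integral~\eqref{eq:BP}. The Jacobian and the determinant together contribute the factor~$s^n$. Differentiating at $s=1$ yields
\[ \IE\|b\|^2=n+\IE\big[b^T\nabla H(BQ)x\big]\le n+L\,\IE\|b\| . \]
Hence $\IE\|b\|\le\sqrt n+L$.
\end{proof}

\subsection{Proof of the matrix sandwich}

\begin{proof}[Proof of Theorem~\ref{thm:matrices}]
(1) Mollifying $H$ preserves $L$ and changes $H$ by a uniformly small amount. By passing to a weak limit, we may thus assume that $H$ is smooth. By Lemmas~\ref{le:linear} and~\ref{le:tilt}, the sum of the values of $\lambda$ for $\im Y^T$ and for $T^{-1}W_{m\pm r}$ is at most $2r$. Theorem~\ref{thm:criterion} provides a coupling with
\[ T^{-1}W_{m-r}\subseteq\im Y^T\subseteq T^{-1}W_{m+r} . \]
It remains to apply $T$, since $W=T\im Y^T$.

(2) Let $\gamma$ be the standard Gaussian measure on $\IR^{m\times n}$, and write the distribution of $Y$ as $e^H\gamma$. Then $\nabla H(Y)=Y-\nabla\Phi(Y)$ is $\veps$-Lipschitz in the Frobenius norm and has mean zero. We will modify $H$ on a set of small probability so that part (1) applies.

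We use two standard facts. First, there is a set of at most $81^n$ pairs $(y,x)$ of unit vectors such that $\|Z\|\le2\max y^TZx$ for all $Z\in\IR^{m\times n}$, cf.~\cite[\S4.4]{Ver}. Second, every $1$-Lipschitz function of $Y$ exceeds its mean by $t$ with probability at most $e^{-(1-\veps)t^2/2}$, cf.~\cite[Ch.~5]{BGL}. Put $R:=9\sqrt n$ and
\[ \mathcal G:=\{Z\mid\|Z\|\le R,\ \|\nabla H(Z)\|\le\veps R\} . \]
Then $\Prob[Y\notin\mathcal G]\le2\cdot81^ne^{-(1-\veps)R^2/8}\le2e^{-n}$.

Put $L:=2\veps R\le\sqrt n$. For $Z'\in\mathcal G$ and $\|Z\|\le R$ we have $\|Z-Z'\|_F^2\le2R\|Z-Z'\|_*$. Taylor's formula therefore gives $H(Z)\geq H(Z')-L\|Z-Z'\|_*$. So the function
\[ \tilde H(Z):=\max_{Z'\in\mathcal G}\big(H(Z')-L\|Z-Z'\|_*\big) , \]
which is $L$-Lipschitz in the nuclear norm, equals $H$ on $\mathcal G$ and is at most $H$ on $\{\|Z\|\le R\}$.

Let $\tilde Y$ have the distribution $N^{-1}e^{\tilde H}\gamma$, where $N$ is the normalizing constant. Fix unit vectors $y,x$ and condition on the component of $\tilde Y$ orthogonal to $yx^T$. Then $y^T\tilde Yx$ has a density proportional to $e^{h(s)-s^2/2}$ with $h$ an $L$-Lipschitz function. Since $h(s)-Ls$ is nonincreasing, $y^T\tilde Yx$ is stochastically smaller than a normal variable with mean $L$ and variance~$1$. It follows that
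\[ \Prob[\|\tilde Y\|>R]\le81^ne^{-(R/2-L)^2/2}\le e^{-n} . \]
Hence $(1-e^{-n})N\le\int_{\|Z\|\le R}e^{\tilde H}d\gamma\le1$. On $\mathcal G$, the density of $\tilde Y$ is thus at least $1-e^{-n}$ times the density of~$Y$. So $Y$ and $\tilde Y$ can be coupled to agree with probability at least $1-3e^{-n}$. Part (1) applies to $\tilde Y$, because $\frac12L(\sqrt n+L)\le L\sqrt n=18\,\veps n$.
\end{proof}

\section{The width of the transition}\label{se:window}

In this section $c$ and $C$ denote positive absolute constants, which may change from line to line. We write $\|\cdot\|_2$ for $L^2$ norms, using the Frobenius norm on matrices.

Fix $1\le m<n$, and let $g_1,\ldots,g_m\in\IR^n$ be independent standard Gaussian vectors. Let $f$ be the indicator of the event that their span lies in~$\mcA$, and put $\delta:=p_m-p_{m-1}$. Our goal is to bound $\Var f=p_m(1-p_m)$ in terms of~$\delta$.

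\subsection{The effect of one row}

The first lemma says that a rotation invariant function depends on each single row almost quadratically.

\begin{lemma}\label{le:row}
Let $G\in\IR^{\ell\times n}$ be standard Gaussian with first row~$g$. Let $h(G)$ be square integrable, with values in a Euclidean space, and suppose that $h(UG)=h(G)$ for all $U\in O(\ell)$. Let $h_d$ be the component of degree $d$ in the Hermite expansion of $\IE[h\mid g]$. Then $h_d=0$ for odd~$d$, and
\[ \|h_2\|_2^2\le\frac{\Var h}{\ell} ,\qquad \sum_{d\geq4}\|h_d\|_2^2\le\frac{3\Var h}{\ell^2} . \]
\end{lemma}

\begin{proof}
The odd components vanish since $h$ is even in~$g$. Let $\psi$ be either $h_2$ or $\sum_{d\geq4}h_d$. By invariance, $\|\psi\|_2^2=\IE\langle h-\IE h,\psi(G^Ty)\rangle$ for every $y\in S^{\ell-1}$. We average over $y$ and apply the Cauchy--Schwarz inequality. With independent uniform $y,y'\in S^{\ell-1}$, this gives
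\[ \|\psi\|_2^4\le\Var h\cdot\IE\big\langle\psi(G^Ty),\psi(G^Ty')\big\rangle
   =\Var h\cdot\sum_d\IE\big[\langle y,y'\rangle^d\big]\,\|\psi_d\|_2^2 . \]
Now $\IE[\langle y,y'\rangle^2]=1/\ell$, and $\IE[\langle y,y'\rangle^d]\le3/\ell^2$ for $d\geq4$.
\end{proof}

The second lemma says that a quadratic form with many small eigenvalues has a long lower tail.

\begin{lemma}\label{le:quad}
Let $g\in\IR^n$ be standard Gaussian and $q(g)=g^TSg-\tr S$ with $S$ symmetric. Suppose that $q+\rho\geq-\delta'$ almost surely, where $\rho\in L^2$ and $\delta'\in\IR$. If $\theta>0$ and $\theta\|S\|\le\frac18$, then
\[ \tfrac45\,\theta\,\|q\|_2^2\;\le\;\delta'+e^{\theta^2\|q\|_2^2}\,\|\rho\|_2 . \]
\end{lemma}

\begin{proof}
Let $s_i$ be the eigenvalues of~$S$, so that $\|q\|_2^2=2\sum s_i^2$. Put $Z:=e^{-\theta q}/\IE e^{-\theta q}$ and $x_i:=2\theta s_i/(1+2\theta s_i)$. Then $|x_i|\le\frac83\theta|s_i|\le\frac13$. Gaussian integration gives
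\[ \IE[Zq]=-\sum_is_ix_i\le-\tfrac45\theta\|q\|_2^2 ,\qquad
   \IE[Z^2]=\prod_i(1-x_i^2)^{-1/2}\le e^{\frac9{16}\sum x_i^2}\le e^{2\theta^2\|q\|_2^2} . \]
The claim follows from $-\delta'\le\IE[Zq]+\|Z\|_2\|\rho\|_2$.
\end{proof}

Let $\mcF_j$ be the $\sigma$-algebra generated by $g_1,\ldots,g_j$. For $0\le j<m$ we write $\ell:=m-j$ throughout, and we put
\[ \varphi_j:=\IE[f\mid\mcF_{j+1}]-\IE[f\mid\mcF_j] ,\qquad
   S_j:=\tfrac12\,\IE\big[f\cdot(g_mg_m^T-I_n)\mid\mcF_j\big] . \]
Then $\Var f=\sum_j\IE\varphi_j^2$, and $(S_j)_{j<m}$ is a martingale.

We condition on $\mcF_j$ and regard $\varphi_j$ as a function of $g=g_{j+1}$. Its component of degree two is $q_j(g)=g^TS_jg-\tr S_j$. By Lemma~\ref{le:row} we have $\varphi_j=q_j+\rho_j$ with
\begin{equation}\label{eq:pointwise}
 \|q_j\|_2^2=2\|S_j\|_F^2\le\frac1{4\ell} ,\qquad \|\rho_j\|_2\le\frac1\ell .
\end{equation}

Let $f'$ be the indicator for the span of all rows except $g_{j+1}$. By monotonicity, $f'\le f$. Therefore $\varphi_j\geq-\delta_j$, where $\delta_j:=\IE[f-f'\mid\mcF_j]\geq0$ has mean~$\delta$. Since $\varphi_j$ is centered and $|\varphi_j|\le1$, we get
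\begin{equation}\label{eq:trivial}
 \IE\varphi_j^2\le\IE|\varphi_j|\le2\delta .
\end{equation}
For $s>0$ we apply Lemma~\ref{le:quad} with $\theta=s\sqrt\ell$ on the event $\theta\|S_j\|\le\frac18$. Off this event, \eqref{eq:pointwise} gives $\|q_j\|_2^2\le16s^2\|S_j\|^2$. Altogether,
\begin{equation}\label{eq:main-row}
 \IE\varphi_j^2\;\le\;\frac{2\delta}{s\sqrt\ell}+\frac{2e^{s^2/4}}{s\,\ell^{3/2}}+\frac1{\ell^2}+16s^2\,\IE\|S_j\|^2 .
\end{equation}
For $s=\frac13$ the event is certain by~\eqref{eq:pointwise}, so the last term can be omitted.

Let $\ell_0\geq1$. We use~\eqref{eq:trivial} for $\ell\le\sqrt{\ell_0}$, and~\eqref{eq:main-row} with $s=\frac13$ for $\sqrt{\ell_0}<\ell\le\ell_0$. This yields
\begin{equation}\label{eq:late}
 \sum_{j\,:\,\ell\le\ell_0}\IE\varphi_j^2\;\le\;C\delta\sqrt{\ell_0}+C\ell_0^{-1/4} .
\end{equation}

\subsection{Symmetric properties}

For a symmetric property, the spectral norm of $S_j$ stays much smaller than~\eqref{eq:pointwise} allows until almost all rows are exposed.

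\begin{lemma}\label{le:small}
Let $\mcA$ be symmetric, let $m$ be sufficiently large, and put $\Lambda:=\ln m$. If $\ell\geq m/\Lambda$, then
\[ \IE\|S_j\|^2\le\frac C\ell\,e^{-c\Lambda\ell/m} . \]
\end{lemma}

\begin{proof}
By Jensen's inequality, $\IE\|S_j\|^2$ is nondecreasing in~$j$. After adjusting the constants, we may thus assume $j\geq m/2$. Put $j':=j+\lfloor\ell/2\rfloor$ and $D:=\lfloor\Lambda/10\rfloor$. By~\eqref{eq:pointwise} we have $\|S_{j'}\|_2^2\le1/(4\ell)$.

The matrix $S_{j'}$ is a function of the first $j'$ rows that is invariant under $O(j')$. We decompose it orthogonally according to the Hermite degrees $(d_1,\ldots,d_{j'})$ in these rows. All $d_i$ that occur are even, and $S_j$ is the sum of the terms with $d_{j+1}=\cdots=d_{j'}=0$. Write $S_j=S'+S''$, where $S'$ collects the terms of total degree at most~$2D$.

Each term of $S''$ has more than $D$ nonzero degrees, or it has some $d_i\geq4$. By the symmetry under permutations of the rows, the terms of the first kind have total squared norm at most $(j/j')^D\|S_{j'}\|_2^2$. For the second kind, we fix $i\le j$ and apply Lemma~\ref{le:row} to the rows $i,j+1,\ldots,j'$, keeping the other rows fixed. The terms of $S_j$ with $d_i\geq4$ thus have total squared norm at most $12\ell^{-2}\|S_{j'}\|_2^2$. Summing over~$i$, we obtain
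\[ \IE\|S''\|^2\le\|S''\|_2^2\le\frac1{4\ell}\Big(e^{-\Lambda\ell/(40m)}+\frac{12\Lambda^2}{m}\Big) . \]

Let $X_d$ be the component of $S_j$ of total degree $d\le2D$. Since $\mcA$ is symmetric, $X_d$ satisfies the hypotheses of Lemma~\ref{le:chaos}. Hence $\IE\|X_d\|^2\le3^d\sqrt{(d+1)/j}\;\|X_d\|_2^2$. By the triangle and Cauchy--Schwarz inequalities,
\[ \IE\|S'\|^2\le\sum_{d\le2D}3^d\sqrt{\frac{d+1}{j}}\cdot\|S_j\|_2^2
   \le\frac{C\,9^D}{\ell}\sqrt{\frac\Lambda m}\le\frac{C}{\ell}\,m^{-1/4} . \]
As $m^{-1/4}\le e^{-\Lambda\ell/(4m)}$, the claim follows.
\end{proof}

\subsection{Proof of the bounds on the window}

\begin{proof}[Proof of Theorem~\ref{thm:window}]
Put $w(m):=\sqrt m$ in the general case and $w(m):=\sqrt{m/\ln(2m)}$ in the symmetric case. We claim that there are $c_\veps>0$ and $m_\veps$, depending only on~$\veps$, such that
\begin{equation}\label{eq:step}
 p_m-p_{m-1}\geq c_\veps/w(m)\qquad\text{for all $m\in I_\veps$ with $m\geq m_\veps$} .
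\end{equation}
For $m\in I_\veps$ we have $\Var f\geq\veps/2$. In the general case, the claim thus follows from~\eqref{eq:late} with $\ell_0=m$.

In the symmetric case we take $\ell_0:=Km/\Lambda$, with $K\geq1$ to be chosen. For $\ell>\ell_0$ we use~\eqref{eq:main-row} with $s:=\min\{\sqrt\Lambda,\Lambda\ell/m\}\geq1$. Summed over these~$\ell$, the first term contributes at most
\[ 2\delta\Big(\sum_{\ell\le m}\frac1{\sqrt{\Lambda\ell}}+\sum_{\ell>m/\Lambda}\frac{m}{\Lambda\,\ell^{3/2}}\Big)\le C\delta\sqrt{m/\Lambda} . \]
The next two terms contribute at most $Cm^{1/4}\sqrt{\Lambda/m}$, since $e^{s^2/4}\le m^{1/4}$. By Lemma~\ref{le:small}, the last term contributes at most
\[ C\sum_{\ell>\ell_0}\frac\Lambda m\cdot\frac{\Lambda\ell}{m}\,e^{-c\Lambda\ell/m}\le Ce^{-cK/2} . \]
Together with~\eqref{eq:late}, this gives
\[ \Var f\le C\delta\sqrt{Km/\Lambda}+Ce^{-cK/2}+Cm^{-1/5} . \]
Choosing first $K$ and then $m_\veps$ large proves~\eqref{eq:step}.

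The window is an interval. Let $m_1$ be its smallest element and put $m_2:=\max\{m_1,m_\veps\}$. By~\eqref{eq:step}, at most $w(2m_2)/c_\veps$ elements of $I_\veps$ lie in $[m_2,2m_2]$. This number is less than $m_2$ if $m_\veps$ is large enough, so the window ends before~$2m_2$. Hence $\#I_\veps\le m_\veps+w(2m_2)/c_\veps\le C_\veps\,w(m)$ for every $m\in I_\veps$.

Finally, the property $\{W\mid W^\bot\notin\mcA\}$ is monotone, has the same symmetries as~$\mcA$, and has the window $n-I_\veps$. So we also have $\#I_\veps\le C_\veps\,w(n-m)$.
\end{proof}

\appendix

\section{Equivariant Gaussian polynomials}\label{se:chaos}

Let $\Gamma\subseteq O(n)$ be generated by all sign changes and by a transitive group of permutations of the coordinates.

\begin{lemma}\label{le:chaos}
Let $1\le j\le n$ and let $G\in\IR^{j\times n}$ be standard Gaussian. Let $X(G)$ be an $n\times n$ matrix whose entries are Hermite polynomials of pure degree~$d$. Suppose that $X(UGO^T)=O\,X(G)\,O^T$ for all $U\in O(j)$ and $O\in\Gamma$. Then
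\[ \IE\|X\|^2\le3^d\sqrt{\frac{d+1}{j}}\;\IE\|X\|_F^2 . \]
\end{lemma}

\begin{proof}
Put $\mathcal H:=\IR^j\otimes\IR^n$. We write $X$ as the multiple Wiener integral of a kernel $\Theta\in\mathcal H^{\otimes d}\otimes\IR^n\otimes\IR^n$ that is symmetric in the first $d$ factors. Then $\IE\|X\|_F^2=d!\,\|\Theta\|_F^2$, and $\Theta$ is invariant under $O(j)\times\Gamma$. For $0\le p\le d$ we regard $\Theta$ as a linear map
\[ \Theta_p\colon\mathcal H^{\otimes p}\otimes\IR^n\to\mathcal H^{\otimes(d-p)}\otimes\IR^n , \]
whose domain contains the column index of~$X$.

We first show that
\begin{equation}\label{eq:flat}
 \|\Theta_p\|^2\le\frac{d+1}{j}\,\|\Theta\|_F^2 .
\end{equation}
The top eigenspace $E$ of $\Theta_p^T\Theta_p$ is invariant under $O(j)\times\Gamma$, and it suffices to prove $\dim E\geq j/(d+1)$.

Suppose that $p$ is even. The domain of $\Theta_p$ then has an odd number $p+1$ of factors~$\IR^n$. So every character of the group of sign changes that occurs in $E$ is of the form $\prod_{i\in J}\epsilon_i$, where $\#J$ is odd and at most $p+1$. The images of $J$ under the transitive group cover $\{1,\ldots,n\}$. Hence at least $n/(p+1)$ different characters occur in~$E$. If $p$ is odd, then the domain has an odd number of factors $\IR^j$, and the same argument with the signed permutations in $O(j)$ gives $\dim E\geq j/p$. This proves~\eqref{eq:flat}.

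By the product formula for multiple integrals~\cite[Thm.~2.7.10]{NP}, the component of $XX^T$ of degree $2d-2p$ is $p!\binom dp^2$ times the multiple integral of the symmetrization of $\Theta_p\Theta_p^T$. Symmetrization does not increase the Frobenius norm, and $\|\Theta_p\Theta_p^T\|_F\le\|\Theta_p\|\,\|\Theta\|_F$. Therefore
\begin{align*}
 \IE\|X\|^4\le\IE\|XX^T\|_F^2
 &\le\sum_{p=0}^dp!^2\binom dp^4(2d-2p)!\;\frac{d+1}{j}\,\|\Theta\|_F^4 \\
 &=\frac{d+1}{j}\,\big(\IE\|X\|_F^2\big)^2\,\sum_{p=0}^d\binom dp^2\binom{2d-2p}{d-p} .
\end{align*}
The last sum is at most $\big(\sum_p\binom dp2^{d-p}\big)^2=9^d$.
\end{proof}

\section{Two properties with wide windows}\label{se:examples}

Let $n$ be even and $m=n/2+O(\sqrt n)$. The variable $\|\Pi_{W_m}e_1\|^2$ has the beta distribution with parameters $\frac m2$ and $\frac{n-m}2$. Let $\tau$ denote the upper tail function of the standard normal distribution. Stirling's formula, applied to the beta density, gives
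\begin{equation}\label{eq:beta}
 \Prob\big[\|\Pi_{W_m}e_1\|^2\geq s\big]=(1+o(1))\;\tau\big(\sqrt{2n}\,(s-m/n)\big) ,
\end{equation}
uniformly for $s=\frac12+O(\sqrt{\ln n/n})$. The case $s=\frac12$ shows that the property of meeting the Lorentz cone has a window of order~$\sqrt n$.

Now choose $s$ such that $\tau(\sqrt{2n}\,(s-\frac12))=1/n$, and consider the symmetric monotone property
\[ \mcA:=\big\{W\;\big|\;\max_i\|\Pi_We_i\|^2\geq s\big\} . \]
Let $m=\frac n2+\frac x2\sqrt{n/\ln n}$ with $x\in[-2,-1]$. By~\eqref{eq:beta}, each of the $n$ events $\|\Pi_{W_m}e_i\|^2\geq s$ has probability $(e^x+o(1))/n$.

The projection $W'$ of $W_m$ to $e_1^\bot$ is a uniformly random $m$-dimensional subspace of $e_1^\bot$, and it is independent of $\|\Pi_{W_m}e_1\|$. Since $W_m\subseteq\IR e_1\oplus W'$, we have $\|\Pi_{W_m}e_2\|\le\|\Pi_{W'}e_2\|$. Using~\eqref{eq:beta} also in dimension $n-1$, we see that any two of the events occur together with probability at most $(e^{2x}+o(1))/n^2$. The Bonferroni inequalities give
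\[ e^x-\tfrac12e^{2x}-o(1)\;\le\;p_m\;\le\;e^x+o(1) . \]
For large $n$, all these $m$ therefore lie in $I_{1/10}$, and $\#I_{1/10}\geq(\frac12-o(1))\sqrt{n/\ln n}$.

{\small
\begin{thebibliography}{99}

\bibitem{AB12} D.~Amelunxen and P.~B\"urgisser. A coordinate-free condition number for convex programming. \emph{SIAM J. Optim.} 22 (2012), 1029--1041.

\bibitem{AB15} D.~Amelunxen and P.~B\"urgisser. Probabilistic analysis of the Grassmann condition number. \emph{Found. Comput. Math.} 15 (2015), 3--51.

\bibitem{ALMT} D.~Amelunxen, M.~Lotz, M.~B.~McCoy, and J.~A.~Tropp. Living on the edge: phase transitions in convex programs with random data. \emph{Inf. Inference} 3 (2014), 224--294.

\bibitem{ALW} D.~Amelunxen, M.~Lotz, and J.~Walvin. Effective condition number bounds for convex regularization. \emph{IEEE Trans. Inform. Theory} 66 (2020).

\bibitem{BGL} D.~Bakry, I.~Gentil, and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

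\bibitem{Chikuse} Y.~Chikuse. \emph{Statistics on Special Manifolds}. Springer, 2003.

\bibitem{FGP} M.~Fathi, N.~Gozlan, and M.~Prod'homme. A proof of the Caffarelli contraction theorem via entropic regularization. \emph{Calc. Var. Partial Differential Equations} 59 (2020).

\bibitem{Fortet} R.~Fortet. R\'esolution d'un syst\`eme d'\'equations de M.~Schr\"odinger. \emph{J. Math. Pures Appl.} 19 (1940), 83--105.

\bibitem{FK} E.~Friedgut and G.~Kalai. Every monotone graph property has a sharp threshold. \emph{Proc. Amer. Math. Soc.} 124 (1996), 2993--3002.

\bibitem{Gordon} Y.~Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\IR^n$. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1317, Springer, 1988, 84--106.

\bibitem{Holley} R.~Holley. Remarks on the FKG inequalities. \emph{Comm. Math. Phys.} 36 (1974), 227--231.

\bibitem{IGPBF} A.~Ibiapina, C.~Gomes, A.~Pio, S.~Belo, and E.~Ferreira. An orthogonality inequality in $\mathbb{RP}^{n-1}$ and the double-cap conjecture. arXiv:2610.27523, 2026.

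\bibitem{KKL} J.~Kahn, G.~Kalai, and N.~Linial. The influence of variables on Boolean functions. In \emph{Proc. 29th FOCS}, 1988, 68--80.

\bibitem{KL} A.~Kassel and T.~L\'evy. Determinantal probability measures on Grassmannians. \emph{Ann. Inst. Henri Poincar\'e D} 9 (2022).

\bibitem{KV} J.~H.~Kim and V.~H.~Vu. Sandwiching random graphs: universality between random graph models. \emph{Adv. Math.} 188 (2004), 444--469.

\bibitem{KR} B.~Klartag and O.~Regev. Quantum one-way communication can be exponentially stronger than classical communication. In \emph{Proc. 43rd STOC}, 2011, 31--40.

\bibitem{Lyons} R.~Lyons. Determinantal probability measures. \emph{Publ. Math. IH\'ES} 98 (2003), 167--212.

\bibitem{NP} I.~Nourdin and G.~Peccati. \emph{Normal Approximations with Malliavin Calculus}. Cambridge University Press, 2012.

\bibitem{OT} S.~Oymak and J.~A.~Tropp. Universality laws for randomized dimension reduction, with applications. \emph{Inf. Inference} 7 (2018), 337--446.

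\bibitem{SW} R.~Schneider and W.~Weil. \emph{Stochastic and Integral Geometry}. Springer, 2008.

\bibitem{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\end{thebibliography}
}

\end{document}
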